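# A SHORT PROOF OF THE UNIFORM CONSISTENCY OF THE AUTOREGRESSIVE DENSITY ESTIMATOR

Claude

*Autonomous unpublished manuscript*

## SUMMARY

*Abbreviated title: consistency of the autoregressive estimator.*

Let $f$ be a density on the circle that is bounded above and away from zero and satisfies a mean-square Lipschitz condition of order $\alpha>\frac12$. Carmichael (1978) showed that the autoregressive estimator of order $p$ from $n$ independent observations, and its reciprocal, are uniformly consistent for the continuous versions of $f$ and $1/f$ when $p\to\infty$ and $p^3/n\to0$. We derive this from one elementary inequality, which controls the bias and the random error together. The proof needs only $p\to\infty$ and $p^2/n\to0$, and it gives the rate $O_P(pn^{-1/2}+p^{1/2-\alpha})$.

*AMS subject classifications.* Primary 62G07; Secondary 42C05, 62G20.

*Key words and phrases.* Density estimation, Yule-Walker equations, Szegő function, uniform consistency.

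## 1. Introduction

An autoregression of order $p$ is fitted to a Hermitian sequence $R(\cdot)$ by solving the Yule-Walker equations

$$\sum_{\ell=0}^p a_\ell R(\ell-j)=0,\qquad j=1,\dots,p,\qquad a_0=1, \tag{1.1}$$

$$\sum_{\ell=0}^p a_\ell R(\ell)=\sigma^2, \tag{1.2}$$

and forming the function

$$\sigma^2(2\pi)^{-1}\Big|\sum_{\ell=0}^p a_\ell e^{i\ell x}\Big|^{-2}. \tag{1.3}$$

When $R$ is the sample covariance of a time series, (1.3) estimates the spectral density; see Kromer (1969) and Berk (1974).

Now let $X_1,\dots,X_n$ be independent observations on $[-\pi,\pi]$ with distribution $F$, density $f$ and characteristic function $\phi$. Carmichael (1976, 1978) takes for $R$ the function

$$\phi_n(v)=n^{-1}\sum_{j=1}^n e^{ivX_j}.$$

Then (1.3) becomes an estimator $\hat f_p$ of $f$. Its use in practice is discussed by Dudok de Wit and Floriani (1998).

The main result of Carmichael (1978), Theorem 6.2, is the uniform consistency of $\hat f_p$ and $1/\hat f_p$ under Conditions C below, when $p\to\infty$ and $p^3/n\to0$. Its proof has two parts. The bias is treated by quoting limit theorems for orthogonal polynomials, notably the uniform convergence theorem in Geronimus (1961) and the bounds of Ibragimov (1964). The random error is treated through eigenvalue bounds for Toeplitz matrices, a perturbation bound for their inverses, and the consistency of the estimated parameters. The inequality of Baxter (1962) is another standard tool for the bias.

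We prove the theorem without any of these results. The estimator and its limit satisfy the same reproducing identity, one for the empirical distribution and one for $F$. Subtracting the two identities bounds the maximum error by a small multiple of itself plus a small remainder. The tools are the identity of Parseval, the inequalities of Schwarz and Markov, and the mean value and maximum principles. Under the same Conditions C, the requirement $p^3/n\to0$ is relaxed to $p^2/n\to0$.

## 2. Reproducing kernel form of the autoregressive method

We identify functions on the unit circle with $2\pi$-periodic functions through $z=e^{ix}$, and write

$$\|u\|_2^2=(2\pi)^{-1}\int_{-\pi}^{\pi}|u|^2\,dx,\qquad \|u\|_\infty=\sup_{|z|=1}|u(z)|.$$

Let $\mathcal P_p$, $p\ge1$, be the space of polynomials in $z$ of degree at most $p$. Schwarz's inequality, applied to the coefficients, gives

$$\|P\|_\infty\le\sqrt{p+1}\,\|P\|_2,\qquad P\in\mathcal P_p. \tag{2.1}$$

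Let $G$ be a probability distribution on the circle with at least $p+1$ points of support. Then $\int P\bar Q\,dG$ is an inner product on $\mathcal P_p$. Hence exactly one $q\in\mathcal P_p$ satisfies

$$\int P\,\bar q\,dG=P(0)\qquad\text{for all }P\in\mathcal P_p, \tag{2.2}$$

and $q(0)=\int|q|^2dG>0$. This applies to $F$. When $n>p$ it also applies, almost surely, to the empirical distribution $F_n$. We denote the two solutions by $k_p$ and $\hat k_p$, and put

$$g_p^*=k_p\big/\sqrt{k_p(0)},\qquad \hat g_p^*=\hat k_p\big/\sqrt{\hat k_p(0)}.$$

With $R=\phi_n$ and $A(z)=\sum a_\ell z^\ell$, equations (1.1) and (1.2) say that $\int z^j\bar A\,dF_n$ equals $0$ for $1\le j\le p$ and equals $\sigma^2=\int|A|^2dF_n>0$ for $j=0$. This is (2.2) for $q=A/\sigma^2$. Therefore

$$\hat f_p(x)=(2\pi)^{-1}|\hat g_p^*(e^{ix})|^{-2}. \tag{2.3}$$

A periodic function $u\in L^2$ belongs to $\mathrm{Lip}(\alpha,2)$ if $\|u(\cdot+t)-u\|_2=O(|t|^\alpha)$. Our hypotheses are those of Carmichael (1978).

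**Conditions C:**

$0<m\le f(x)\le M<\infty$ a.e.

The periodic extension of $f$ belongs to $\mathrm{Lip}(\alpha,2)$ for some $\alpha>\frac12$.

Carmichael also lists the integrability of $1/f$ and $\log f$, which follows from the first line. Changing $f$ on a null set affects neither condition.

## 3. Study of the limit

We first construct the function to which $\hat g_p^*$ will converge. Both lemmas of this section are classical, and we give their proofs.

**Lemma 3.1**

*If $u\in\mathrm{Lip}(\alpha,2)$, $\alpha>\frac12$, has Fourier coefficients $u_j$, then*

$$\Big(\sum_{|j|>p}|u_j|^2\Big)^{1/2}=O(p^{-\alpha}),\qquad \sum_{|j|>p}|u_j|=O(p^{1/2-\alpha}).$$

**Proof.**

If $N<|j|\le2N$ and $t=\pi/(2N)$, then $|e^{ijt}-1|\ge1$. By Parseval's identity,

$$\Big(\sum_{N<|j|\le2N}|u_j|^2\Big)^{1/2}\le\|u(\cdot+t)-u\|_2=O(N^{-\alpha}).$$

By Schwarz's inequality, $\sum_{N<|j|\le 2N}|u_j|=O(N^{1/2-\alpha})$. Add these bounds over $N=p,2p,4p,\dots$ □

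**Lemma 3.2**

*Under Conditions C there is a function $g$, continuous and without zeros on $|z|\le1$ and analytic on $|z|<1$, such that $g(0)>0$ and*

$$f(x)=(2\pi)^{-1}|g(e^{ix})|^{-2}\quad\text{a.e.} \tag{3.1}$$

*The function $k=g(0)\,g$ satisfies*

$$\int P\,\bar k\,dF=P(0)\qquad\text{for every polynomial }P, \tag{3.2}$$

*and its Taylor polynomial $s_p\in\mathcal P_p$ satisfies*

$$\|k-s_p\|_2=O(p^{-\alpha}),\qquad\|k-s_p\|_\infty=O(p^{1/2-\alpha}). \tag{3.3}$$

**Proof.**

The logarithm is Lipschitz on $[m,M]$, so the real function $L=-\log(2\pi f)$ belongs to $\mathrm{Lip}(\alpha,2)$. Its Fourier coefficients $c_j$ are absolutely summable by Lemma 3.1. Thus

$$h(z)=\tfrac12c_0+\sum_{j\ge1}c_jz^j$$

is continuous on the closed disc and analytic inside, and $2\operatorname{Re}h=L$ a.e. on the circle. Take $g=e^h$. Then $g(0)>0$ and (3.1) holds.

Since $\bar kf=g(0)/(2\pi g)$ a.e., the left side of (3.2) is the mean of $g(0)P/g$ over the circle. By the mean value property this is $P(0)$.

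By Parseval's identity, $\|h(\cdot+t)-h\|_2\le\|L(\cdot+t)-L\|_2$. The function $h$ is bounded and the exponential is Lipschitz on bounded sets, so $k\in\mathrm{Lip}(\alpha,2)$. The Fourier series of the continuous function $k$ is its Taylor series, and Lemma 3.1 gives (3.3). □

## 4. Stability of the Yule-Walker equations

Nothing in this section is random. We assume Conditions C and keep $g$, $k$ and $s_p$ from Lemma 3.2. Let $G$ be any distribution as in Section 2, let $\psi(v)=\int e^{ivx}dG(x)$, and let $q\in\mathcal P_p$ be the solution of (2.2). We measure the distance from $G$ to $F$ by

$$\Delta=\Big(\sum_{|v|\le p}|\psi(v)-\phi(v)|^2\Big)^{1/2}.$$

**Lemma 4.1**

*Under Conditions C,*

$$m\,\|q-s_p\|_2\le(2\pi)^{-1}\Delta\,\|q\|_\infty+M\,\|k-s_p\|_2. \tag{4.1}$$

**Proof.**

Put $D=q-s_p\in\mathcal P_p$. By (2.2) and (3.2), both $\int D\bar q\,dG$ and $\int D\bar k\,dF$ equal $D(0)$. Hence

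$$\int|D|^2\,dF=\int D\bar q\;d(F-G)+\int D\,\overline{(k-s_p)}\,dF. \tag{4.2}$$

The left side is at least $2\pi m\|D\|_2^2$. The last integral is at most $2\pi M\|D\|_2\|k-s_p\|_2$ in modulus.

The product $D\bar q$ is a trigonometric polynomial $\sum_{|v|\le p}t_ve^{ivx}$. By Schwarz's inequality and Parseval's identity,

$$\Big|\int D\bar q\;d(F-G)\Big|=\Big|\sum_{|v|\le p}t_v\big(\phi(v)-\psi(v)\big)\Big|\le\Delta\,\|D\bar q\|_2\le\Delta\,\|D\|_2\,\|q\|_\infty .$$

If $D\ne0$, divide by $2\pi\|D\|_2$. If $D=0$, there is nothing to prove. □

The right side of (4.1) contains the unknown quantity $\|q\|_\infty$. We need no separate estimate of it, because its coefficient is small.

**Theorem 4.2**

*Under Conditions C there are constants $c,C>0$, depending only on $f$ and $\alpha$, such that whenever $\varepsilon=\sqrt p\,\Delta+p^{1/2-\alpha}$ is at most $c$,*

$$\big\|q/\sqrt{q(0)}-g\big\|_\infty\le C\varepsilon .$$

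**Proof.**

Let $\delta=\|q-k\|_\infty$, which is finite. By (2.1), (4.1) and (3.3), with $C_1$ depending only on $f$ and $\alpha$,

$$\begin{aligned}\delta&\le\sqrt{p+1}\,\|q-s_p\|_2+\|k-s_p\|_\infty\\&\le C_1\big(\sqrt p\,\Delta\,\|q\|_\infty+p^{1/2-\alpha}\big)\\&\le C_1\varepsilon\,\big(1+\|k\|_\infty+\delta\big).\end{aligned}$$

If $C_1\varepsilon\le\frac12$, the term in $\delta$ can be moved to the left, and

$$\delta\le2C_1(1+\|k\|_\infty)\,\varepsilon. \tag{4.3}$$

By the mean value property, $|q(0)-k(0)|\le\delta$. Choose $c\le1/(2C_1)$ so small that (4.3) forces $\delta\le k(0)/2$. The map $(w,t)\mapsto w/\sqrt t$ is Lipschitz for bounded $w$ and $t\ge k(0)/2$. Since $g=k/\sqrt{k(0)}$, the result follows from (4.3). □

**Corollary 4.2.1**

*Under Conditions C, $\sup_{|z|\le1}|g_p^*(z)-g(z)|=O(p^{1/2-\alpha})$.*

**Proof.**

Take $G=F$, so that $\Delta=0$, and use the maximum principle. □

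Carmichael defines $g$ as the limit of $g_p^*$ in the open disc, extended to the circle by radial limits. By the corollary, that function is our $g$ at every point of the closed disc. By (3.1), $(2\pi)^{-1}|g(e^{ix})|^{-2}$ is the continuous version of $f$.

## 5. Consistency of $\hat f_p$

The following theorem contains Theorem 6.2 of Carmichael (1978), since $p^3/n\to0$ implies $p^2/n\to0$.

**Theorem 5.1**

*Under Conditions C, let $p=p(n)\to\infty$ with $p^2/n\to0$. Then*

$$\sup_x\Big|\frac1{\hat f_p(x)}-2\pi|g(e^{ix})|^2\Big|\qquad\text{and}\qquad\sup_x\Big|\hat f_p(x)-(2\pi)^{-1}|g(e^{ix})|^{-2}\Big|$$

*are both $O_P(pn^{-1/2}+p^{1/2-\alpha})$. In particular, both tend to zero in probability.*

**Proof.**

For large $n$ we have $n>p$, so we may take $G=F_n$ and $q=\hat k_p$ in Section 4. By independence,

$$E\Delta^2=\sum_{0<|v|\le p}\frac{1-|\phi(v)|^2}{n}\le\frac{2p}{n}.$$

Markov's inequality gives $\varepsilon=O_P(pn^{-1/2}+p^{1/2-\alpha})$, which tends to zero in probability. By Theorem 4.2, with probability tending to one,

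$$\|\hat g_p^*-g\|_\infty\le C\varepsilon .$$

The function $|g|$ is continuous and positive on the circle. So, with probability tending to one, $|g|$ and $|\hat g_p^*|$ take their values in a fixed compact subinterval of $(0,\infty)$. On that interval $t\mapsto t^2$ and $t\mapsto t^{-2}$ are Lipschitz. Now apply (2.3). □

The gain of one power of $p$ has a simple source. The Euclidean norm of the error in the $p\times p$ Toeplitz matrix, used by Carmichael, is of order $pn^{-1/2}$. Lemma 4.1 involves only $\Delta$, which is of order $(p/n)^{1/2}$. We do not claim that the condition $p^2/n\to0$ is best possible.

## 6. Acknowledgements

The estimator, the consistency theorem and the kernel form (2.2) are due to Carmichael (1978). All comparisons above refer to that report; the later article Carmichael (1984) was not available to me.

Lemma 3.1 is the dyadic argument of Bernstein and Szász for absolute convergence (Zygmund (1959), Chapter VI). The function $1/g$ is the Szegő function, and the calculation behind (3.2) goes back to Szegő; see Simon (2004), Section 5. Passing from a mean-square rate to a uniform one by (2.1) is standard in the theory of orthogonal polynomials. So is absorbing an unknown maximum into the left side, a device of Bernstein; see Szegő (1975), Chapter XII, and Denisov (2016), Section 2.

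Berk (1974) compares fitted coefficients directly with a truncated infinite autoregression, although he does so through the inverse covariance matrix. Lemma 4.1 is a relative of Strang's (1972) estimate for Galerkin methods with inexact integration. The contribution here is to combine these ideas for the empirical distribution through (4.2), so that neither an inverse matrix nor a prior convergence theorem for $g_p^*$ is needed.

## REFERENCES

Baxter, G. (1962). An asymptotic result for the finite predictor. *Math. Scand.* 10, 137-144.

Berk, K. N. (1974). Consistent autoregressive spectral estimates. *Ann. Statist.* 2, 489-502.

Carmichael, J.-P. (1976). The autoregressive method: a method for approximating and estimating positive functions. Ph.D. dissertation, State University of New York at Buffalo.

Carmichael, J.-P. (1978). Consistency of the autoregressive method of density estimation. Technical Report No. 61, Statistical Science Division, State University of New York at Buffalo.

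Carmichael, J.-P. (1984). Consistency of an autoregressive density estimator. *Math. Operationsforsch. Statist. Ser. Statist.* 15, 383-387.

Denisov, S. (2016). The growth of polynomials orthogonal on the unit circle with respect to a weight $w$ that satisfies $w,1/w\in L^\infty(\mathbb T)$. arXiv:1611.00267.

Dudok de Wit, T. and Floriani, E. (1998). Estimating probability densities from short samples: a parametric maximum likelihood approach. arXiv:physics/9810018.

Geronimus, Ya. L. (1961). *Orthogonal Polynomials.* Consultants Bureau, New York.

Ibragimov, I. A. (1964). On the asymptotic behavior of the prediction error. *Theor. Probability Appl.* 9, 627-633.

Kromer, R. E. (1969). Asymptotic properties of the autoregressive spectral estimator. Ph.D. dissertation, Stanford University.

Simon, B. (2004). The sharp form of the strong Szegő theorem. arXiv:math/0402110.

Strang, G. (1972). Variational crimes in the finite element method. In *The Mathematical Foundations of the Finite Element Method with Applications to Partial Differential Equations* (A. K. Aziz, ed.), 689-710. Academic Press, New York.

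Szegő, G. (1975). *Orthogonal Polynomials,* 4th ed. American Mathematical Society, Providence.

Zygmund, A. (1959). *Trigonometric Series,* 2nd ed., Volume I. Cambridge University Press.
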